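# A Short Convergence Proof for Stochastic Trust-Region Methods under Strong Growth, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Wang state that, under the strong growth condition, a single-sample trust-region method finds an $\varepsilon$-stationary point in $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations. We show by a one-dimensional convex example that this theorem is false as printed. Its proof treats the gradient of an *accepted* step as unbiased, which the hypotheses do not ensure. We then give a short proof of two corrected versions. The first keeps the algorithm, imposes the moment conditions on accepted gradients, and recovers the claimed rate with constants at least as good. The second adds no hypothesis on the problem. It enforces the original step restriction and retains the sample after a rejection, and its complexity is $O(\varepsilon^{-2})$. Both follow from one Cauchy–Schwarz estimate and a telescoping sum.

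## 1. Introduction

Training a model on $n$ observations leads to the finite-sum problem

$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x).
$$

For over-parameterized models, the noise in a sampled gradient $g$ is often described by the strong growth condition (SGC), $\mathbb E\|g\|^2\le\rho\|\nabla f(x)\|^2$. Under it, stochastic gradient descent (SGD) with a constant step has the same order of convergence as gradient descent.

Yang and Wang [1] study a trust-region method in this setting. It draws one component per iteration, proposes a truncated gradient step, and tests the step on that component. Their main result, Theorem 4.7, is restated as (2) below.

The sample affects such a method in two ways. It influences the length of the step, which is harmless if the step parameter stays in a short interval. It also decides whether the step is taken at all. This second effect can prevent convergence, and the proof in [1] overlooks it: that proof restricts to successful iterations and then takes expectations as though no selection had occurred.

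**The printed theorem therefore cannot be proved, and our positive results concern corrected statements.** The contributions are the following.

- For the original algorithm, we prove the claimed rate once the moment conditions are imposed on accepted gradients (Theorem 4.2 and Corollary 4.3). None of the six auxiliary results preceding Theorem 4.7 in [1] is needed. One occurrence of $\rho$ in the constant improves to $\sqrt\rho$.
- For a variant that retains its sample after a rejection, the same argument works under the original assumptions alone and removes the factor $\log(1/\varepsilon)$ (Theorem 4.5).
- We give an instance that meets every stated hypothesis of [1, Theorem 4.7], including the step restriction, on which $\mathbb E\|\nabla f(x_k)\|^2$ stays bounded away from zero (Section 5).

We do not treat the penalty extension in [1].

## 2. Literature review

Schmidt and Le Roux [2] analyzed constant-step SGD under strong growth, and Vaswani, Bach and Schmidt [3] covered nonconvex objectives.

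The closest precursor of [1, Theorem 4.7] is Theorem 3 of Vaswani et al. [4], on the stochastic Armijo line search. In both, the dependence of the step on the sample is handled by writing an inner product as three squared norms and bounding each separately. This costs a term $\rho(a_{\max}-a_{\min})$, which also appears for Polyak steps [5] and in the recent heavy-ball analysis of Zhang, Shi and Gu [6]. We instead split the step parameter into a constant and a bounded fluctuation. Orvieto and Xiao [7] use a splitting of this kind for a different step rule. Backtracking on a fixed sample, the idea behind our Algorithm 2, is taken from [4].

Bias from sample-dependent steps is known for line searches [8] and Polyak steps [9] without interpolation, and for gradient clipping [10]. Ajalloeian and Stich [11] use a Huber function to show that biased SGD can diverge. Our example also uses a Huber function, but its oracle is unbiased and satisfies the SGC. The bias is created by the algorithm.

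## 3. Problem Statement and Algorithms

### 3.1. The Original Method

Given $g_k=\nabla f_i(x_k)$, the model $m_k(p)=g_k^\top p+\frac12\|p\|^2$ is minimized over $\|p\|\le\Delta_k$. The minimizer and the ratio of actual to predicted decrease are

$$
p_k=-a_kg_k,\qquad a_k=\min\Big\{1,\frac{\Delta_k}{\|g_k\|}\Big\},\qquad
r_k=\frac{f_i(x_k)-f_i(x_k+p_k)}{a_k(1-a_k/2)\|g_k\|^2}. \tag{1}
$$

**Algorithm 1** (Yang and Wang). Fix $x_0$, radii $0<\Delta_0<\bar\Delta$, thresholds $0<c_0\le c_1\le c_2<1$, and factors $\nu,\nu_2>1$. For $k=0,1,\dots$:

1. Draw $i$ and compute $g_k$, $p_k$ and $r_k$.
2. If $r_k>c_0$, accept and set $x_{k+1}=x_k+p_k$. Otherwise reject and set $x_{k+1}=x_k$.
3. If the step was rejected or $r_k<c_1$, set $\Delta_{k+1}=\Delta_k/\nu$. If $r_k>c_2$, set $\Delta_{k+1}=\min\{\nu_2\Delta_k,\bar\Delta\}$. Otherwise keep the radius.

We have fixed two borderline cases. A rejection shrinks the radius even when $r_k=c_0=c_1$, as the analysis in [1] presumes. An iteration with $g_k=0$ counts as an accepted zero step, with $r_k=1$ and any admissible $a_k$.

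Put $D=f(x_0)-\inf f$. Theorem 4.7 of [1] asserts, under Assumptions 1–3 below, that

$$
\min_{0\le k<K}\mathbb E\|\nabla f(x_k)\|^2\le
\frac{2\delta D}{K}\Big(1+\log_\nu\frac{4rM\bar\Delta}{\varepsilon}\Big), \tag{2}
$$

and that the left side is at most $\varepsilon$ for some $K=O(\varepsilon^{-1}\log(1/\varepsilon))$. Here $r=2/(1-c_2)$, $M=L_{\max}$, and

$$
a_{\min}=\frac{2(1-c_0)}{L_{\max}-c_0},\qquad
\frac1\delta=a_{\max}+a_{\min}-\rho(a_{\max}-a_{\min})-\rho La_{\max}^2>0. \tag{3}
$$

The $\varepsilon$ in (2) comes from the hypothesis of [1, Lemma 4.6] that $\|g_k\|\ge\varepsilon$ during the first $K$ iterations. We call this the *gradient floor*.

### 3.2. A Variant That Retains the Sample

**Algorithm 2.** Fix also $0<a_{\min}\le a_{\max}\le1$, and run Algorithm 1 with these changes:

1. Draw a new index only at $k=0$ and after an accepted step.
2. Before computing $p_k$, replace $\Delta_k$ by its projection onto $[a_{\min}\|g_k\|,\ a_{\max}\|g_k\|]$.
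3. Accept also when $r_k=c_0$.

The projection enforces $a_k\in[a_{\min},a_{\max}]$, the restriction that [1] requires. The projected radius may exceed $\bar\Delta$.

## 4. Global Convergence Analysis

### 4.1. Convergence Analysis for the Original Method

Let $\mathcal F_k$ be the history before iteration $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The first three assumptions are those of [1], regrouped.

**Assumption 1.** The function $f$ is bounded below, $\nabla f$ is $L$-Lipschitz, and each $\nabla f_i$ is $L_{\max}$-Lipschitz.

**Assumption 2.** For some $\rho\ge1$, every freshly drawn gradient satisfies

$$
\mathbb E_k g_k=\nabla f(x_k),\qquad \mathbb E_k\|g_k\|^2\le\rho\|\nabla f(x_k)\|^2.
$$

**Assumption 3.** For all $k$, $\ 0<a_{\min}\le a_k\le a_{\max}$.

Assumption 3 is the proviso stated just before Theorem 4.7 in [1]. Lemma 4.1 of [1] claims that its lower bound is automatic. It is not, since $a_0\to0$ as $\Delta_0\to0$ when $g_0\neq0$.

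Divide the run into *epochs*, each consisting of zero or more rejections followed by one acceptance. Every epoch ends. Indeed, the iterate is fixed within an epoch, so $g_k$ takes finitely many values there. A rejection requires $\Delta_k\ge a_{\min}\|g_k\|>0$, and it divides the radius by $\nu$.

Let $t_j$ be the first iteration of epoch $j$, let $z_j=x_{t_j}$, and let $\hat g_j$ be the gradient accepted at the end of that epoch. The next assumption makes explicit what the proof in [1] uses tacitly.

**Assumption 4.** The accepted gradients satisfy

$$
\mathbb E[\hat g_j\mid\mathcal F_{t_j}]=\nabla f(z_j),\qquad
\mathbb E[\|\hat g_j\|^2\mid\mathcal F_{t_j}]\le\rho\|\nabla f(z_j)\|^2.
$$

For Algorithm 1 this is a substantial restriction, and Section 5 shows that it cannot be dropped. For Algorithm 2 it will hold automatically.

Our bounds involve the constant

$$
\gamma=a_{\max}+a_{\min}-\sqrt\rho\,(a_{\max}-a_{\min})-\rho La_{\max}^2 .
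$$

Since $\sqrt\rho\le\rho$, we have $\gamma\ge1/\delta$.

**Lemma 4.1.** *Suppose that Assumption 1 holds, and let $u=\nabla f(x)$. Let $g$ be random with $\mathbb Eg=u$ and $\mathbb E\|g\|^2\le\rho\|u\|^2$. Then every random $a\in[a_{\min},a_{\max}]$, however it depends on $g$, satisfies*

$$
2\,\mathbb E[f(x)-f(x-ag)]\ge\gamma\|u\|^2 .
$$

*Proof.* The number $2a$ differs from $a_{\max}+a_{\min}$ by at most $a_{\max}-a_{\min}$. Smoothness and the Cauchy–Schwarz inequality therefore give

$$
\begin{aligned}
2[f(x)-f(x-ag)]&\ge 2a\,u^\top g-La^2\|g\|^2\\
&\ge(a_{\max}+a_{\min})\,u^\top g-(a_{\max}-a_{\min})\|u\|\|g\|-La_{\max}^2\|g\|^2 .
\end{aligned}
$$

Take expectations and use $\mathbb E\|g\|\le\sqrt\rho\,\|u\|$. ∎

**Theorem 4.2.** *Suppose that Assumptions 1–4 hold and $\gamma>0$. Let $C\ge1/a_{\min}$, $\ 0<\varepsilon\le C\bar\Delta$, and $N=1+\lfloor\log_\nu(C\bar\Delta/\varepsilon)\rfloor$. Then Algorithm 1 satisfies*

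$$
\frac1K\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le\frac{2ND}{\gamma K}+\varepsilon^2 .
$$

*If the gradient floor holds almost surely, the term $\varepsilon^2$ can be omitted.*

*Proof.* We have $z_{j+1}=z_j-a\hat g_j$ with a random $a\in[a_{\min},a_{\max}]$. By induction each $z_j$ is bounded, so the expectations below exist. Apply Lemma 4.1 conditionally on $\mathcal F_{t_j}$ and telescope:

$$
\sum_{j\ge0}\mathbb E\|\nabla f(z_j)\|^2\le\frac{2D}{\gamma}. \tag{4}
$$

Call an iteration *early* if it is among the first $N$ of its epoch, and *late* otherwise. Since $x_k=z_j$ throughout epoch $j$, the early iterations contribute at most $2ND/\gamma$ to $\mathbb E\sum_{k<K}\|\nabla f(x_k)\|^2$.

A late iteration follows $N$ consecutive rejections. Hence, almost surely on the event that $k$ is late,

$$
\|g_k\|\le\Delta_k/a_{\min}\le C\bar\Delta\nu^{-N}<\varepsilon .
$$

Under the gradient floor, no $k<K$ is late. In general, lateness of $k$ is determined by $\mathcal F_k$, so a late iteration has $\|\nabla f(x_k)\|=\|\mathbb E_kg_k\|\le\varepsilon$. The late iterations thus contribute at most $K\varepsilon^2$. ∎

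**Corollary 4.3.** *Suppose that Assumptions 1–4 and (3) hold. Under the gradient floor, Algorithm 1 satisfies (2). With or without the floor, $\min_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le\varepsilon$ for some $K=O(\varepsilon^{-1}\log(1/\varepsilon))$.*

*Proof.* Since $1/a_{\min}\le M/(2(1-c_2))\le4rM$, we may take $C=4rM$. The floor implies $\varepsilon\le\|g_0\|\le C\bar\Delta$, so (2) follows from Theorem 4.2 and $1/\gamma\le\delta$. For the second claim, let $\varepsilon\le\min\{1/2,C\bar\Delta\}$ and take $K\ge4\delta ND/\varepsilon$. ∎

Replacing $\varepsilon$ by $\varepsilon^2$ gives the complexity $O(\varepsilon^{-2}\log(1/\varepsilon))$ for the gradient norm.

### 4.2. Convergence Analysis with a Retained Sample

For Algorithm 2 we need one more fact: short steps are accepted. This is the usual backtracking estimate; compare [4, Lemma 1].

**Lemma 4.4.** *If the sampled component has an $\ell$-Lipschitz gradient and $g_k\ne0$, then*

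$$
r_k\ge\frac{2-\ell a_k}{2-a_k}.
$$

*Equality holds if that component is quadratic with curvature $\ell$ along the step.*

*Proof.* The numerator of $r_k$ in (1) is at least $a_k(1-\ell a_k/2)\|g_k\|^2$, with equality in the quadratic case. ∎

**Theorem 4.5.** *Suppose that Assumptions 1 and 2 hold, that $a_{\min}(L_{\max}-c_0)\le2(1-c_0)$, and that $\gamma>0$. Let $N_0=1+\lceil\log_\nu(a_{\max}/a_{\min})\rceil$. Then Algorithm 2 satisfies*

$$
\sum_{k\ge0}\mathbb E\|\nabla f(x_k)\|^2\le\frac{2N_0D}{\gamma},
\qquad\text{and hence}\qquad
\min_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le\frac{2N_0D}{\gamma K}.
$$

*Proof.* A rejection replaces $a_k$ by $\max\{a_k/\nu,a_{\min}\}$. By Lemma 4.4, the value $a_{\min}$ gives $r_k\ge c_0$ and is accepted. Each epoch therefore has at most $N_0$ iterations.

The accepted gradient is the one drawn at the start of the epoch, so Assumption 2 gives Assumption 4. Thus (4) holds, and each $z_j$ is counted at most $N_0$ times. ∎

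With the parameters (3), this implies (2) for every $\varepsilon\le\bar\Delta/\nu$, because

$$
N_0\le1+\log_\nu(\nu/a_{\min})\le1+\log_\nu(4rM\bar\Delta/\varepsilon).
$$

No gradient floor is needed. Since $N_0$ does not depend on $\varepsilon$, the complexity for the gradient norm is $O(\varepsilon^{-2})$.

## 5. A Counterexample to the Uncorrected Statement

This section is not used in the proofs above. It shows why the statement had to change. In the example, one component pulls toward the minimizer but is rejected near it unless the radius is small. Two others push away, are always accepted, and keep enlarging the radius.

### 5.1. The Instance

Let $h:\mathbb R\to\mathbb R$ be convex with a minimizer, with $h'$ $1$-Lipschitz and $|h'|\le1$. Sample independently and uniformly from

$$
f_1=\lambda h,\qquad f_2=f_3=-\kappa h,\qquad \lambda=1.06,\quad\kappa=0.01 .
$$

Then $f=\frac{1.04}{3}h$ is convex. Since $3(\lambda^2+2\kappa^2)/(\lambda-2\kappa)^2<3.2$, Assumptions 1 and 2 hold with $L=0.35$, $L_{\max}=1.07$ and $\rho=3.2$. Run Algorithm 1 with

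$$
c_0=c_1=c_2=0.95,\qquad \nu=\nu_2=\tfrac{12}{11},\qquad \Delta_0=0.9,\qquad\bar\Delta=0.95,\qquad x_0=1 .
$$

With $a_{\max}=1$, formula (3) gives $a_{\min}=5/6$ and $1/\delta=0.18>0$. Write $y_k=|h'(x_k)|$, and note that for $a\in(0,1]$,

$$
\frac{2-\lambda a}{2-a}>0.95\iff a<\frac{10}{11}. \tag{5}
$$

**Lemma 5.1.** *On every sample path, $\Delta_k\ge\frac56\lambda y_k$ for all $k$, so Assumption 3 holds. Each step with $i\in\{2,3\}$ is accepted with $a_k=1$ and gives $\Delta_{k+1}=\min\{\nu\Delta_k,\bar\Delta\}$.*

*Proof.* The inequality holds at $k=0$, since $\frac56\lambda<0.9$. Assume it at $k$. The case $y_k=0$ is trivial, so let $y_k>0$.

If $i\in\{2,3\}$, then $|g_k|=\kappa y_k\le\Delta_k$, so $a_k=1$. Concavity of $f_i$ gives $r_k\ge2$, so the step is accepted and the radius is updated as stated. Also $y_{k+1}\le\min\{(1+\kappa)y_k,1\}$. The inequality persists because $\nu\ge1+\kappa$ and $\bar\Delta\ge\frac56\lambda$.

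If $i=1$ and the step is rejected, Lemma 4.4 and (5) give $a_k\ge10/11$. Hence $\Delta_{k+1}\ge\frac{11}{12}\cdot\frac{10}{11}\lambda y_k=\frac56\lambda y_{k+1}$.

If $i=1$ and the step is accepted, the radius does not decrease. Moreover $h'(x_{k+1})=(1-s\lambda a_k)h'(x_k)$ for some $s\in[0,1]$, so $y_{k+1}\le y_k$. ∎

### 5.2. Failure of Convergence

**Proposition 5.2.** *Let $h$ be the Huber function, $h'(x)=\max\{-1,\min\{x,1\}\}$. Then $\mathbb E|f'(x_k)|^2\ge10^{-11}$ for all $k$. Both conclusions of [1, Theorem 4.7] therefore fail.*

*Proof.* Suppose $x_k>0$, so that $y_k=\min\{x_k,1\}$. A step with $i\in\{2,3\}$ moves right and gives $y_{k+1}=\min\{1.01y_k,1\}$.

Now consider an accepted step with $i=1$.

- If $x_k\le1$, the trial point lies in $[-0.06,1]$, where $h$ is quadratic. Equality in Lemma 4.4 and (5) force $a_k<10/11$. The step thus has length $\Delta_k=a_k\lambda y_k<0.97y_k$.
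- If $x_k>1$, then $\Delta_k\le0.95<|g_k|$. Again the step has length $\Delta_k<0.97y_k$.

In both cases $x_{k+1}\ge y_k-\Delta_k\ge0.03\Delta_k$, so $1/y_{k+1}\le34/\Delta_k$. In particular, all iterates are positive.

Set $u_k=\mathbb E[1/\Delta_k]$ and $v_k=\mathbb E[1/y_k]$. Averaging over $i=1$ and $i\in\{2,3\}$ gives

$$
\begin{aligned}
u_{k+1}&\le\frac13\nu u_k+\frac23\Big(\frac{u_k}{\nu}+\frac1{\bar\Delta}\Big)=\frac{193}{198}u_k+\frac{40}{57},\\
v_{k+1}&\le\frac13(v_k+34u_k)+\frac23\Big(\frac{v_k}{1.01}+1\Big)=\frac{301}{303}v_k+\frac{34u_k+2}{3}.
\end{aligned}
$$

By induction, $u_k\le28$ and $v_k\le5\cdot10^4$. Jensen's inequality yields $\mathbb Ey_k^2\ge v_k^{-2}\ge4\cdot10^{-10}$. Finally, $|f'(x_k)|\ge y_k/3$. ∎

The slack between $\lambda$ and $L_{\max}$ is inessential. No trial point lies below $-0.06$, so giving $h$ curvature $107/106$ on $(-\infty,-1)$ leaves the run unchanged. This makes $1.07$ the least valid $L_{\max}$, while $L=0.35$ remains valid.

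The gradient floor is not a stated hypothesis of [1, Theorem 4.7]. Adding it does not rescue (2).

**Proposition 5.3.** *For every sufficiently large $K$, there is an instance satisfying Assumptions 1–3, (3), and the gradient floor on every path, for which (2) fails.*

*Proof.* Put $\eta=10^{-8}/K$ and $\varepsilon=\kappa\eta$. Replace $h$ by $\tilde h$, where

$$
\tilde h'(x)=\max\{\eta,\min\{x,1\}\}+\max\{-1,\min\{x+1,0\}\}.
$$

Lemma 5.1 applies, and $D\le1$. A step from $x>\eta$ ends in $[-0.06,\infty)$, and a step from $x\in[-1,\eta]$ has length at most $\lambda\eta$. Hence the first $K$ iterates exceed $-1$, and $|g_k|\ge\varepsilon$ for $k<K$.

Drive this run and the Huber run with the same indices, and let $y_k$ refer to the Huber run. We claim that the runs agree as long as $y_k\ge1000\eta$. If the trial point is at least $\eta$, the two iterations are identical. Otherwise $i=1$, $x_k\le1$ and $\lambda a_k>0.999$, so $a_k>0.94$ and the Huber run rejects. The new run also rejects, because $\tilde h'(t)\le\max\{t,0\}+\eta$ gives

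$$
r_k\le\frac{1}{\lambda a_k(2-a_k)}+\frac{2\eta}{x_k}<0.947+0.002<0.95 .
$$

By Markov's inequality and $v_k\le5\cdot10^4$,

$$
\mathbb P\big(\min_{k<K}y_k<1000\eta\big)\le\tfrac12,\qquad \mathbb P(y_k<5\cdot10^{-6})\le\tfrac14 .
$$

For each $k<K$, the new run therefore has $|f'(x_k)|\ge10^{-6}$ with probability at least $1/4$. The left side of (2) exceeds $10^{-13}$, while the right side is $O(K^{-1}\log K)$. ∎

## 6. Conclusion

Unbiased sampling and strong growth do not guarantee convergence of Algorithm 1, even under the step restriction, because its acceptance test selects among the samples. When the accepted gradients satisfy the two moment conditions, the rate stated by Yang and Wang follows from Lemma 4.1 and a sum over epochs. Retaining the sample secures those conditions and gives complexity $O(\varepsilon^{-2})$. As in [1, 4], the admissible step interval depends on $\rho$ and the smoothness constants, so these results do not make the method free of tuning.
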